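# A Square-Root Barrier for Constrained Objective Perturbation in Differentially Private Inexact ADMM

Claude

*Autonomous unpublished manuscript*

## Abstract

The differentially private inexact ADMM of Ryu and Kim adds noise to the objective of a constrained, linearized subproblem. We determine how much the constraint can help the proximal version of this algorithm. Consider a fixed number of agents with convex $L$-Lipschitz losses. Let the feasible set lie in the unit ball of $\mathbb R^d$ and have mean width $O(\omega)$, where $d$ is large and $\ln d\le\omega\le\sqrt d$. Let $\bar\sigma^{-2}$ bound the sum of the inverse noise variances over the run, which determines the privacy guarantee under composition. We show that the best predetermined step sizes, penalties, noise levels, running time and averaging weights give worst-case error
$$\Theta\big(\min\{L,\ \sqrt{L\bar\sigma\omega},\ \bar\sigma\sqrt d\}\big).$$
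The lower bound also holds on the $\ell_1$ ball, with $\omega=1$. For $e^{\Omega(\omega)}$ iterations, it extends to adaptive rules that know the data. In contrast, deferring the projection to the server gives error $O(\bar\sigma\omega)$ with the same noise budget. The results cover Laplace and Gaussian noise. With one agent they apply to projected noisy gradient descent.

## 1 Introduction

In this work we study the limits of the differentially private inexact alternating direction method of multipliers (DP-IADMM) of Ryu and Kim [1]. Each agent in this algorithm linearizes its loss, adds a random linear term, and solves a proximal subproblem over a feasible set $\mathcal W\subset\mathbb R^d$. The error bound in [1] grows polynomially with $d$. That paper ends by pointing to models with more features and classes, where this growth matters most.

The feasible set is the natural place to look for an improvement. Without constraints, perturbing the objective of the subproblem is the same as perturbing its output [3, Remark 3.1]. With constraints, classical objective perturbation replaces $\sqrt d$ by the Gaussian width of $\mathcal W$ [6]. For the $\ell_1$ ball this width is only of order $\sqrt{\ln d}$.

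We prove that DP-IADMM inherits only the square root of this benefit. The table gives worst-case errors, up to constants and capped at $L$. It assumes a fixed number of agents, large $d$, and sets of width $O(\omega)$ with $\ln d\le\omega\le\sqrt d$.

| | $T$ iterations at noise level $\sigma\ge L/\sqrt d$ | Noise budget $\bar\sigma$, best $T$ |
|---|---|---|
| Analysis of [1], step size retuned | $O\big((L+\sigma\sqrt d)/\sqrt T\big)$ | $O(\bar\sigma\sqrt d)$ |
| DP-IADMM, best fixed schedule | $\Theta\big(L/\sqrt T+\sigma\min\{\omega,\sqrt{d/T}\}\big)$ | $\Theta\big(\min\{\sqrt{L\bar\sigma\omega},\bar\sigma\sqrt d\}\big)$ |
| Deferred projection | $O\big((L+\sigma\omega)/\sqrt T\big)$ | $O(\bar\sigma\omega)$ |

The loss comes from projecting at every iteration. Noise pushes an iterate against the faces that meet at an optimal vertex, and the projection slides it away from that vertex. Noisy steps must therefore be short. Accurate steps use up the privacy budget, and a single kink in the loss forces them to be short as well.

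**Related Work.** The analyses of stochastic and private linearized ADMM in [1, 2, 7, 8] charge the full second moment of the noise. Projected noisy gradient descent is optimal on the Euclidean ball up to logarithms [9]. Lower bounds such as those in [9, 10] apply to all algorithms, so they cannot detect a loss caused by projection.

Levy and Duchi [13] show that online gradient methods with a fixed linear preconditioner have polynomially suboptimal regret on $\ell_p$ balls with $p<2$. This is the closest lower bound that we know. It uses an adversarial sequence of gradients. Ours uses one objective and independent privacy noise, and it covers varying parameters, dual variables and any division of the privacy budget. The lower bounds in [14, 15] concern the last iterates under particular step sizes, whereas ours allows arbitrary averaging.

Objective perturbation originates in [4, 5]. Talwar, Thakurta and Zhang [6] bound its error by the Gaussian width for twice differentiable losses. For nonsmooth losses they use mirror descent, and their bound has a further factor that depends on the range of the mirror map. Our Theorem 3 needs neither smoothness nor this factor.

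Several of our ingredients are classical:

- subgradient methods zigzag in narrow valleys [20];
- projected noisy gradient steps behave like a sampler [22];
- drift conditions control reflected random walks [21];
- the error of one noisy projection is bounded by a width [11, 12].

The deferred projection method is dual averaging [16] with stochastic smoothing [17]. Smoothing by simulated future noise is in the spirit of random playout [18].

**Contributions.** Our results for convex Lipschitz losses are the following.

- A lower bound for proximal DP-IADMM in high dimension. It holds for every fixed schedule, and for adaptive schedules of bounded length (Theorem 1). The main device is a feasible direction that rotates with the noise.
- A convergence bound that matches it when the number of agents is fixed and $\omega\ge\ln d$ (Theorem 2).
- An algorithm with the same privacy guarantee whose noise term is linear in the width on every compact convex set (Theorem 3).

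**Organization and Notation.** Section 2 sets up the model. Section 3 gives the two bounds for DP-IADMM, and Section 4 treats deferred projection. Longer proofs are in the Appendix.

We write $\|\cdot\|$ for the Euclidean norm, $\Pi_{\mathcal W}$ for the Euclidean projection, and $(r)_+=\max\{r,0\}$. The unit $\ell_1$ and $\ell_\infty$ balls of $\mathbb R^{d-1}$ are $B_1$ and $B_\infty$. Expectation given the noise of iterations $1,\dots,t-1$ is $\mathbb E_t$.

## 2 Federated Learning Model

**Distributed ERM.** Agent $p\in\{1,\dots,P\}$ has an empirical risk $f_p$ with a subgradient map $f_p'$. The goal is to minimize $f=\sum_pf_p$ over $\mathcal W$. We write $\mathrm{err}(z)=f(z)-\min_{\mathcal W}f$.

**Assumption 1.** The set $\mathcal W$ is compact and convex, contains $0$, and lies in the Euclidean unit ball. Each $f_p$ is convex, and $\|f_p'\|\le L$ on $\mathcal W$.

**Objective Perturbation.** The noise of agent $p$ in iteration $t$ is $\xi_p^t=\sigma_p^t\zeta_p^t$. All entries of the vectors $\zeta_p^t$ are independent, with mean zero and variance one. They are either all Laplace, as in [1], or all Gaussian. We define
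$$\Xi^t=\sum_p\xi_p^t,\qquad \sigma^t=\Big(\sum_p(\sigma_p^t)^2\Big)^{1/2},\qquad \mathrm{wid}(\mathcal W)=\mathbb E\max_{z\in\mathcal W}\langle\zeta_1^1,z\rangle .$$

**Inexact ADMM.** We start from $z_p^1=0$ and any $\lambda_p^1$. Algorithm 1 of [1], which we call DP-IADMM, performs the updates
$$
\begin{aligned}
w^{t+1}&=\tfrac1P\textstyle\sum_p\big(z_p^t-\lambda_p^t/\rho^t\big),\\
z_p^{t+1}&=\arg\min_{z\in\mathcal W}\ \langle f_p'(z_p^t)+\xi_p^t-\lambda_p^t,z\rangle+\tfrac{\rho^t}2\|w^{t+1}-z\|^2+\tfrac1{2\eta^t}\|z-z_p^t\|^2,\\
\lambda_p^{t+1}&=\lambda_p^t+\rho^t(w^{t+1}-z_p^{t+1}).
\end{aligned}
$$
The second update has the optimality condition
$$\big\langle f_p'(z_p^t)+\xi_p^t-\lambda_p^{t+1}+(z_p^{t+1}-z_p^t)/\eta^t,\ z-z_p^{t+1}\big\rangle\ge0\qquad\forall z\in\mathcal W.\tag{1}$$
The first and third updates give
$$\textstyle\sum_p\lambda_p^{t+1}=\rho^t\sum_p(z_p^t-z_p^{t+1}).\tag{2}$$
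Let $h^t=(\rho^t+1/\eta^t)^{-1}$ and $\bar z^t=\frac1P\sum_pz_p^t$. For $P=1$, (1) and (2) describe projected noisy gradient descent with step size $h^t$.

**Definition 1.** A *schedule* consists of a deterministic number $T$ of iterations, positive parameters $\eta^t,\rho^t,\sigma_p^t$, and an output $\hat z$ that is a convex combination of $\bar z^1,\dots,\bar z^{T+1}$.

- It is *fixed* if its parameters and output weights are deterministic.
- It is *adaptive* if the parameters of iteration $t$ may depend on all earlier noise, and the output weights may depend on the whole run.
- It has *budget* $\bar\sigma$ if $\sum_{t=1}^T(\sigma^t)^{-2}\le\bar\sigma^{-2}$ in every run.

Both kinds of schedule may depend on the instance.

**Privacy Budget.** Let $\sigma_p^t=\sigma^t/\sqrt P$, with a fixed schedule that does not depend on the data. Suppose that replacing one record always changes $f_p'$ by at most $\Delta$ in the $\ell_1$ norm. With Laplace noise, iteration $t$ is then $\epsilon^t$-differentially private for $\epsilon^t=\sqrt{2P}\Delta/\sigma^t$. By composition, the run satisfies zero-concentrated differential privacy (zCDP) with parameter $\frac12\sum_t(\epsilon^t)^2\le P\Delta^2/\bar\sigma^2$ [19]. With Gaussian noise and $\ell_2$ sensitivity $\Delta$, the parameter is at most $P\Delta^2/(2\bar\sigma^2)$.

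Thus $\sigma^t$ expresses the per-iteration guarantee of [1], and $\bar\sigma$ expresses the total guarantee. A pure privacy constraint $\sum_t\epsilon^t\le\epsilon$ implies the budget $\bar\sigma=\sqrt{2P}\Delta/\epsilon$, so our lower bound covers that accounting too.

## 3 Limits of Differentially Private Inexact ADMM

In this section we construct a hard instance, prove the lower bound, and then show that it is attained.

**Hard Instance.** Write points as $z=(\tau,x)\in\mathbb R\times\mathbb R^{d-1}$. For $1\le\omega\le\sqrt d$, let
$$\mathcal K=\mathrm{conv}\big(B_1\cup\tfrac\omega dB_\infty\big),\qquad \mathcal W_\omega=\{(\tau,x):|\tau|+\|x\|_{\mathcal K}\le1\},$$
where $\|\cdot\|_{\mathcal K}$ is the norm with unit ball $\mathcal K$. Both sets lie in the Euclidean unit ball, and $\mathcal W_1$ is the $\ell_1$ ball of $\mathbb R^d$. Appendix A.1 shows that
$$\mathrm{wid}(\mathcal W_\omega)\le\omega+\ln(2ed).\tag{3}$$

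Fix $\gamma>0$ and an integer $1\le m\le d/(6\omega)$. Let $v\in\mathbb R^{d-1}$ be the indicator vector of the first $m$ coordinates, and set
$$f_1(\tau,x)=\frac{\gamma\tau}P+2\gamma|\langle v,x\rangle|,\qquad f_p(\tau,x)=\frac{\gamma\tau}P\quad(p\ge2).\tag{4}$$
The map $f_1'$ uses $\mathrm{sign}(0)=1$. These functions are the empirical risks of agents that each hold copies of one record. Assumption 1 holds if $3\gamma\sqrt m\le L$. The vertex $z^*=(-1,0)$ minimizes every $f_p$.

### 3.1 Lower Bound Analysis

Write $z_p^t=(\tau_p^t,x_p^t)$, and let $a^t=\sum_p(1+\tau_p^t)$ and $x^t=\sum_px_p^t$. Then
$$a^1=P,\qquad \|x^t\|_{\mathcal K}\le a^t,\qquad \mathrm{err}\Big(\sum_t\pi_t\bar z^t\Big)\ge\frac\gamma P\sum_t\pi_ta^t\tag{5}$$
for all convex weights $\pi_t$. It therefore suffices to keep $a^t$ away from zero.

The sum of the subgradients is $G^t=(\gamma,2\gamma\varsigma^tv)$, where $\varsigma^t=\mathrm{sign}\langle v,x_1^t\rangle\in\{\pm1\}$. We first eliminate the dual variables.

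**Lemma 1.** *If $a^{t+1}<1$, then for every $y\in\mathcal K$,*
$$a^{t+1}+\langle y,x^{t+1}\rangle\ge a^t+\langle y,x^t\rangle-h^t\big\langle(1,y),G^t+\Xi^t\big\rangle .$$

*Proof.* The terms $1+\tau_p^{t+1}$ are nonnegative and sum to less than one, so every $\tau_p^{t+1}$ is negative. Hence $z_p^{t+1}+r(1,y)\in\mathcal W_\omega$ for all $p$ and some $r>0$. Insert these points into (1), sum over $p$, and use (2). ∎

The support function of $\mathcal K$ at $u$ is $\max\{\|u\|_\infty,\omega\|u\|_1/d\}$. With $\beta=\omega/(4d)$, this gives
$$|\beta\langle u,x\rangle|\le\frac{\omega^2}{4d}\|x\|_{\mathcal K}\le\frac14\|x\|_{\mathcal K}\quad(u\in B_\infty),\qquad |\langle v,x\rangle|\le\|x\|_{\mathcal K}.\tag{6}$$
For vectors $u^t\in B_\infty$ chosen below, define
$$A^t=a^t-\beta\langle u^t,x^t\rangle,\qquad Q^t=\big(\tfrac34-A^t\big)_+ .$$
By (5) and (6), we have $\frac34a^t\le A^t\le\frac54a^t$. Consequently $0\le Q^t\le\frac34$ and $Q^1=0$. We also define
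$$s^t=h^t\sigma^t,\qquad H^t=\min\Big\{\frac{s^t\omega}{144},\frac{(s^t)^2d}{144^2}\Big\},\qquad
\Gamma^t=\begin{cases}\dfrac{144^2\gamma^2}{(\sigma^t)^2d}&\text{if }\gamma\le\sigma^t\omega/576,\\[2mm] 1/m&\text{otherwise.}\end{cases}\tag{7}$$
The quantity $H^t$ measures the push away from $z^*$. The quantity $\Gamma^t$ bounds the systematic progress toward $z^*$, and it does not depend on $\eta^t$ or $\rho^t$.

**Proposition 1.** *For every adaptive schedule there are vectors $u^t\in B_\infty$, each determined by the noise before iteration $t$, such that*
$$Q^{t+1}\le\big(Q^t-H^t/2-M^t\big)_++\Gamma^t.\tag{8}$$
*Here $M^t$ is determined by the noise up to iteration $t$ and satisfies*
$$\mathbb E_tM^t=0,\qquad \mathbb E_t(M^t)^2\le16(s^t)^2,\qquad \mathbb E_te^{-\kappa M^t}\le e^{15\kappa^2(s^t)^2}\quad\text{for }0\le\kappa\le\frac1{6s^t}.\tag{9}$$

*Proof.* See Appendix A.2. ∎

**Proposition 2.** *There are absolute constants $c_0,c_1\in(0,1)$ and $d_0$ with the following property. Let $d\ge d_0$, and suppose that $\sum_{t\le T}\Gamma^t\le c_0$ in every run.*

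*(a) For a fixed schedule, $\mathbb E\,a^t\ge c_1$ for all $t\le T+1$.*

*(b) For an adaptive schedule, $\min_{t\le T+1}a^t\ge1/5$ with probability at least $1-2Te^{-c_1\omega}$.*

*Proof.* See Appendix A.3. ∎

Choosing $\gamma$ and $m$ in Proposition 2 gives our main result.

**Theorem 1.** *There are absolute constants $c>0$ and $d_0$ such that the following holds for all $d\ge d_0$, $1\le\omega\le\sqrt d$, $P\ge1$ and $L>0$. Consider either of two classes of schedules.*

*(i) Schedules of any length with budget $\bar\sigma$. For this class let*
$$R=\min\{L,\ \sqrt{L\bar\sigma\omega},\ \bar\sigma\sqrt d\}.$$

*(ii) Schedules of a given length $T$ with a given noise level $\sigma^t\equiv\sigma\ge L/\sqrt d$. For this class let*
$$R=\min\big\{L,\ L/\sqrt T+\sigma\min\{\omega,\sqrt{d/T}\}\big\}.$$

*There is one instance on $\mathcal W_\omega$, satisfying Assumption 1, on which DP-IADMM has*
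$$\mathbb E\,\mathrm{err}(\hat z)\ge cR/P$$
*for every fixed schedule in the class. For every adaptive schedule in the class, $\mathrm{err}(\hat z)\ge cR/P$ with probability at least $1-2Te^{-c\omega}$.*

*Proof.* See Appendix A.4. ∎

**Remark 1.** Theorem 2 of [1] bounds the sum of the local objective gaps at the averaged local iterates, plus a consensus penalty. On instance (4), that quantity is at least the last expression in (5). The lower bound therefore applies to it as well.

**Remark 2.** Adaptive schedules include residual balancing of $\rho^t$, step sizes computed from past gradients, and selection of the best iterate. For $T$ polynomial in $d$, Theorem 1 covers them on a set of width $O(\ln d)$.

Some limit on $T$ is necessary for this instance. For $P=1$, a very long and very noisy step costs almost no budget. It lands on $z^*$ with a probability bounded below in terms of $d$ and $\omega$, so the best of sufficiently many such iterates is likely to be optimal.

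### 3.2 Convergence Analysis

The matching upper bound follows the argument of [1, 7]. The change is that the noise term may be charged to the width.

**Theorem 2.** *Under Assumption 1, let $\lambda^1=0$, $\rho^t=L$, $\sigma_p^t=\sigma/\sqrt P$ and $\hat z=\frac1T\sum_{t\le T}\bar z^t$. For a suitable constant step size $\eta$, DP-IADMM satisfies*
$$\mathbb E\,\mathrm{err}(\hat z)\le4P\Big(\frac L{\sqrt T}+\sigma\min\big\{\mathrm{wid}(\mathcal W),\sqrt{d/T}\big\}\Big).$$
*For every $\bar\sigma>0$, some fixed schedule with budget $\bar\sigma$ satisfies*
$$\mathbb E\,\mathrm{err}(\hat z)\le10P\min\big\{L,\ \sqrt{L\bar\sigma\,\mathrm{wid}(\mathcal W)},\ \bar\sigma\sqrt d\big\}.$$
*These schedules depend on the losses only through $L$.*

*Proof.* See Appendix A.5. ∎

By (3), Theorems 1 and 2 agree up to a factor $O(P^2)$ when $\omega\ge\ln d$. On the $\ell_1$ ball they agree up to a further logarithmic factor.

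## 4 Deferred Projection

In this section we show that the barrier disappears when the constraint is removed from the agents' subproblems. Given the server's variables, the solution of an unconstrained subproblem is an invertible affine function of the noisy subgradient. We may therefore let each agent send that subgradient. The privacy guarantees of Section 2 are unchanged.

Take $\sigma_p^t=\sigma/\sqrt P$. Let $S_k$ denote a sum of $k$ independent copies of $\Xi^1$, independent of the run.

**Algorithm (deferred projection).** Set $q^1=0$ and $\eta=1/(PL\sqrt T)$. For $t=1,\dots,T$:

1. The server broadcasts $w^t=\mathbb E\,\Pi_{\mathcal W}\big(\eta(q^t+S_{T-1})\big)$, where the expectation is over $S_{T-1}$ only.
2. Agent $p$ returns $f_p'(w^t)+\xi_p^t$.
3. The server sets $q^{t+1}=q^t-\sum_p\big(f_p'(w^t)+\xi_p^t\big)$.

The output is $\hat w=\frac1T\sum_tw^t$.

**Theorem 3.** *Under Assumption 1,*
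$$\mathbb E\,\mathrm{err}(\hat w)\le\frac{PL+6\sigma\,\mathrm{wid}(\mathcal W)}{\sqrt T}.$$
*In particular, $\sigma=\bar\sigma\sqrt T$ gives budget $\bar\sigma$ and expected error at most $PL/\sqrt T+6\bar\sigma\,\mathrm{wid}(\mathcal W)$. Replacing the expectation in step 1 by an average of $T$ independent samples adds at most $PL/\sqrt T$ to these bounds.*

*Proof.* See Appendix A.6. ∎

**Remark 3.** Consider one agent with $I$ records, convex losses that are $1$-Lipschitz in the Euclidean norm, and Gaussian noise. Let $\mathcal W$ be the $\ell_1$ ball in dimension $d\ge d_0$. Composition gives $\epsilon^2/2$-zCDP for $\bar\sigma=2/(I\epsilon)$.

Under this accounting, projected noisy gradient descent with any fixed schedule needs
$$I=\Omega\Big(\frac1\epsilon\min\Big\{\frac{\sqrt d}\alpha,\frac1{\alpha^2}\Big\}\Big)$$
records to guarantee a sufficiently small expected error $\alpha$. Deferred projection needs only $I=O\big(\sqrt{\ln d}/(\epsilon\alpha)\big)$.

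## 5 Conclusion

We determined the worst-case error of proximal DP-IADMM over fixed schedules, for a fixed number of agents and widths at least logarithmic in the dimension. Tuning can improve the noise term $\bar\sigma\sqrt d$ to $\min\{\bar\sigma\sqrt d,\sqrt{L\bar\sigma\omega}\}$, capped at $L$, and no further. Deferring the projection reduces it to $\bar\sigma\omega$ at the same privacy cost.

We did not optimize the constants or the dependence on $P$. The hard instance is nonsmooth, and the lower bound does not cover the trust-region algorithm of [1] or the multiple local updates of [2]. Smooth losses and these two variants are left open.

## References

[1] M. Ryu and K. Kim. Differentially private federated learning via inexact ADMM. arXiv:2106.06127, 2021.

[2] M. Ryu and K. Kim. Differentially private federated learning via inexact ADMM with multiple local updates. arXiv:2202.09409, 2022.

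[3] M. Ryu and K. Kim. Differentially private distributed convex optimization. arXiv:2302.14514, 2023.

[4] K. Chaudhuri, C. Monteleoni, and A. Sarwate. Differentially private empirical risk minimization. *JMLR*, 2011.

[5] D. Kifer, A. Smith, and A. Thakurta. Private convex empirical risk minimization and high-dimensional regression. *COLT*, 2012.

[6] K. Talwar, A. Thakurta, and L. Zhang. Private empirical risk minimization beyond the worst case: The effect of the constraint set geometry. arXiv:1411.5417, 2014.

[7] H. Ouyang, N. He, and A. Gray. Stochastic ADMM for nonsmooth optimization. arXiv:1211.0632, 2012.

[8] Z. Huang, R. Hu, Y. Guo, E. Chan-Tin, and Y. Gong. DP-ADMM: ADMM-based distributed learning with differential privacy. arXiv:1808.10101, 2018.

[9] R. Bassily, A. Smith, and A. Thakurta. Differentially private empirical risk minimization: Efficient algorithms and tight error bounds. arXiv:1405.7085, 2014.

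[10] A. Agarwal, P. Bartlett, P. Ravikumar, and M. Wainwright. Information-theoretic lower bounds on the oracle complexity of stochastic convex optimization. *IEEE Trans. Inform. Theory*, 2012.

[11] A. Nikolov, K. Talwar, and L. Zhang. The geometry of differential privacy: The sparse and approximate cases. *STOC*, 2013.

[12] V. Cohen-Addad, T. d'Orsi, A. Epasto, V. Mirrokni, and P. Zhong. Perturb-and-project: Differentially private similarities and marginals. arXiv:2406.04868, 2024.

[13] D. Levy and J. Duchi. Necessary and sufficient geometries for gradient methods. *NeurIPS*, 2019.

[14] N. Harvey, C. Liaw, Y. Plan, and S. Randhawa. Tight analyses for non-smooth stochastic gradient descent. arXiv:1812.05217, 2018.

[15] G. Beretta, T. Cesari, R. Colomboni, and A. Paudice. Sharp last-iterate bounds for the stochastic subgradient method. arXiv:2611.27922, 2026.

[16] Y. Nesterov. Primal-dual subgradient methods for convex problems. *Math. Program.*, 2009.

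[17] J. Abernethy, C. Lee, A. Sinha, and A. Tewari. Online linear optimization via smoothing. *COLT*, 2014.

[18] A. Rakhlin, O. Shamir, and K. Sridharan. Relax and randomize: From value to algorithms. *NIPS*, 2012.

[19] M. Bun and T. Steinke. Concentrated differential privacy: Simplifications, extensions, and lower bounds. *TCC*, 2016.

[20] N. Z. Shor. *Minimization Methods for Non-Differentiable Functions*. Springer, 1985.

[21] B. Hajek. Hitting-time and occupation-time bounds implied by drift analysis with applications. *Adv. Appl. Probab.*, 1982.

[22] S. Bubeck, R. Eldan, and J. Lehec. Sampling from a log-concave distribution with projected Langevin Monte Carlo. *Discrete Comput. Geom.*, 2018.

[23] M. Shaked and J. G. Shanthikumar. *Stochastic Orders*. Springer, 2007.

## A Appendix

### A.1 Properties of the Noise

Call $\zeta$ a *unit combination* if it is a linear combination of entries of the $\zeta_p^t$ whose coefficient vector has norm one. Such a variable is symmetric, has no atoms, and has variance one. It also satisfies
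$$\mathbb Ee^{\kappa\zeta}\le e^{\kappa^2}\quad(|\kappa|\le1),\qquad \mathbb E|\zeta|\ge1/6.\tag{10}$$

For one entry, the moment generating function is $(1-\kappa^2/2)^{-1}$ or $e^{\kappa^2/2}$. Both are at most $e^{\kappa^2}$ for $|\kappa|\le1$, and independence gives the first bound.

That bound implies $1+\frac12+\frac1{24}\mathbb E\zeta^4\le\mathbb E\cosh\zeta\le e$, so $\mathbb E\zeta^4\le36$. Hölder's inequality gives $1\le(\mathbb E|\zeta|)^{2/3}(\mathbb E\zeta^4)^{1/3}$, which proves the second bound.

The support function of $\mathcal W_\omega$ at $\zeta_1^1$ is at most $\|\zeta_1^1\|_\infty+\frac\omega d\|\zeta_1^1\|_1$. By Jensen's inequality and (10), $\mathbb E\|\zeta_1^1\|_\infty\le\ln(2ed)$. Also $\mathbb E\|\zeta_1^1\|_1\le d$. This proves (3).

### A.2 Proof of Proposition 1

**The rotating direction.** Let $n=\lfloor(d-1)/3\rfloor$. Since $d\ge6$, we have $m\le d/6\le n$. We can therefore choose $n$ disjoint pairs of coordinates of $\mathbb R^{d-1}$ outside the support of $v$. In this proof, a subscript $j$ denotes restriction to the $j$th pair.

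The vector $u^t$ vanishes outside these pairs, and each $u_j^t$ is a unit vector in the plane. Choose any such $u^1$.

Fix $t$ and drop the superscript $t$ from $u,h,s,\sigma,H,\Gamma,\varsigma,G,\Xi$. Let $u_j^\perp$ be $u_j$ rotated by a right angle. Define
$$\theta=\min\Big\{1,\frac{sd}{144\omega}\Big\},\qquad b_j=\mathrm{sign}\langle u_j^\perp,\Xi_j\rangle,\qquad u_j^{t+1}=\sqrt{1-\theta^2}\,u_j+\theta b_ju_j^\perp .$$
Each $u_j^{t+1}$ is again a unit vector, and $H=\theta s\omega/144$. Given the past, the $b_j$ are independent uniform signs.

Let $\chi=0$ if $\gamma\le\sigma\omega/576$, and let $\chi=1$ otherwise. We apply Lemma 1 with
$$y=-\beta u^{t+1}-\frac{\chi\varsigma}{2m}v\ \in\ \tfrac14\mathcal K+\tfrac12\mathcal K\subset\mathcal K .$$
For this vector, $\langle(1,y),G\rangle=(1-\chi)\gamma$.

**The recursion.** Suppose first that $a^{t+1}<1$. By (5) and (6),
$$a^{t+1}+\langle y,x^{t+1}\rangle\le A^{t+1}+\frac\chi{2m}.$$

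Let $\tilde x=x^t/\max\{1,a^t\}$, so that $\|\tilde x\|\le\|\tilde x\|_{\mathcal K}\le1$. By (6), the number $a^t+\langle y,x^t\rangle$ is nonnegative, so dividing it by $\max\{1,a^t\}$ cannot increase it. Moreover, $A^t/\max\{1,a^t\}\ge\min\{A^t,\frac34\}=\frac34-Q^t$. Therefore
$$a^t+\langle y,x^t\rangle\ge\tfrac34-Q^t-\beta\langle u^{t+1}-u,\tilde x\rangle-\frac\chi{2m}.$$

Lemma 1 now gives $Q^{t+1}\le(Q^t-X)_+$, where
$$X=-\beta\langle u^{t+1}-u,\tilde x\rangle-h\langle(1,y),\Xi\rangle-\Big(\frac\chi m+(1-\chi)h\gamma\Big).$$
If $a^{t+1}\ge1$, then $Q^{t+1}=0$ and the same inequality holds. We bound the three terms of $X$ in turn.

*First term.* By (6) and $1-\sqrt{1-\theta^2}\le\theta^2$, this term is at least
$$-\frac{\theta^2\omega^2}{4d}+M_1\ge-\frac H4+M_1,\qquad M_1=-\beta\theta\sum_jb_j\langle u_j^\perp,\tilde x_j\rangle .$$

*Second term.* This term equals $M_2+Y$, where
$$M_2=h\langle\phi,\Xi\rangle,\qquad \phi=\Big(-1,\ \beta\sqrt{1-\theta^2}\,u+\frac{\chi\varsigma}{2m}v\Big),\qquad Y=h\beta\theta\sum_j|\langle u_j^\perp,\Xi_j\rangle| .$$
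By (10), $\mathbb E_tY\ge s\beta\theta n/6\ge H$. Put $M_3=Y-\mathbb E_tY$.

*Third term.* We claim that the expression in parentheses is at most $H/4+\Gamma$. If $\chi=1$, it equals $1/m=\Gamma$. If $\chi=0$ and $\theta=1$, it equals $s\gamma/\sigma\le s\omega/576=H/4$. If $\chi=0$ and $\theta<1$, Young's inequality gives
$$\frac{s\gamma}\sigma\le\frac{s^2d}{4\cdot144^2}+\frac{144^2\gamma^2}{\sigma^2d}=\frac H4+\Gamma .$$

Altogether, $X\ge H/2+M^t-\Gamma$ with $M^t=M_1+M_2+M_3$. This proves (8).

**The moments.** Each $M_i$ has conditional mean zero. Note that $n\beta^2\le1$ and $\beta\theta\le s$.

- $M_1$ is a sum of independent signs with coefficient norm at most $\beta\theta\|\tilde x\|\le s$. Its conditional variance is at most $s^2$, and $\mathbb E_te^{-\kappa M_1}\le e^{\kappa^2s^2/2}$.
- Given the past, $M_2$ is $s\|\phi\|$ times a unit combination, and $\|\phi\|\le2$. Its conditional variance is at most $4s^2$, and $\mathbb E_te^{-\kappa M_2}\le e^{4\kappa^2s^2}$ when $2\kappa s\le1$.
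- $Y$ is a sum of conditionally independent nonnegative terms whose second moments total $n\beta^2\theta^2s^2\le s^2$. So $M_3$ has conditional variance at most $s^2$. The inequality $e^{-r}\le1-r+r^2/2$ for $r\ge0$ gives $\mathbb E_te^{-\kappa M_3}\le e^{\kappa^2s^2/2}$.

Minkowski's inequality gives $\mathbb E_t(M^t)^2\le16s^2$. Hölder's inequality with three equal exponents gives the exponential bound in (9). ∎

### A.3 Proof of Proposition 2

Set $\delta=10^{-7}$, $d_0=1/\delta$, $c_0=\delta^2/16$ and $c_1=\delta^2/20$. We again drop superscripts within one iteration. Inverting (7) gives
$$s^2=144^2\,H\max\{H/\omega^2,\ 1/d\}.\tag{11}$$

**(a)** Here $s$, $H$ and $\Gamma$ are deterministic. Let
$$Q'=\min\{\tfrac34,\ (Q^t-H/2-M)_+\}.$$
By (8) and $Q^{t+1}\le\frac34$, we have $Q^{t+1}\le Q'+\Gamma$.

Suppose that $H\le\delta$. Then (11) gives $s^2\le144^2\delta H$, so $H^2/4+16s^2\le H/4$. Using (9) and $Q^t\ge(Q^t)^2$, we obtain
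$$\mathbb E(Q')^2\le\mathbb E(Q^t)^2-H\,\mathbb EQ^t+\frac{H^2}4+16s^2\le(1-H)\,\mathbb E(Q^t)^2+\frac H4\le\max\Big\{\mathbb E(Q^t)^2,\frac14\Big\}.$$

Suppose instead that $H>\delta$. Then (11) gives $s\le144H$. By Cantelli's inequality,
$$\mathbb P(M>-H/4)\ge\frac{H^2}{H^2+256s^2}\ge\delta .$$
On this event $Q'\le\frac34-\frac\delta4$. Hence
$$\mathbb E(Q')^2\le\tfrac34\,\mathbb EQ'\le\tfrac34\big(\tfrac34-\tfrac{\delta^2}4\big)\le\big(\tfrac34-\tfrac{\delta^2}8\big)^2 .$$

In both cases,
$$\|Q^{t+1}\|_{L^2}\le\max\big\{\|Q^t\|_{L^2},\ \tfrac34-\tfrac{\delta^2}8\big\}+\Gamma^t .$$
Since $Q^1=0$ and $\sum_t\Gamma^t\le\delta^2/16$, induction gives $\mathbb EQ^t\le\|Q^t\|_{L^2}\le\frac34-\frac{\delta^2}{16}$. Thus $\mathbb EA^t\ge\delta^2/16$, and $\mathbb Ea^t\ge\frac45\mathbb EA^t\ge c_1$.

**(b)** Let $\kappa=\delta\omega$. Call an iteration *short* if $H\le4$ and *long* otherwise. The type of an iteration is determined before its noise is drawn.

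For a short iteration, (11) and $\omega^2\le d$ give $s^2\le4\cdot144^2H/\omega^2$. It follows that $6\kappa s\le1$ and $15\kappa^2s^2\le\kappa H/2$. By (9), $\mathbb E_te^{-\kappa(H/2+M)}\le1$. For each starting time $k$, the maximal inequality for nonnegative supermartingales then gives
$$\mathbb P\Big(\exists\,t\le T:\ \sum_{k\le i\le t,\ i\text{ short}}\big(H^i/2+M^i\big)\le-\tfrac14\Big)\le e^{-\kappa/4}.\tag{12}$$

For a long iteration, (11) gives $s=144H/\omega$. Apply (9) with parameter $2\kappa/H=288\delta/s$. Conditionally on the past, Markov's inequality gives
$$\mathbb P(M\le-H/4)\le\exp\big(-\kappa/2+15\cdot288^2\delta^2\big)\le e^{-\kappa/4}.\tag{13}$$

With probability at least $1-2Te^{-\kappa/4}$, none of the events in (12) and (13) occurs. Assume this from now on. In every long iteration $H/2+M>1$, so the positive part in (8) vanishes.

Given $t$, let $k<t$ be the last iteration in which that positive part vanishes, with $k=0$ if there is none. Then $Q^{k+1}\le\Gamma^k$, where $\Gamma^0=0$. The iterations $k+1,\dots,t-1$ are all short. Summing (8) over them gives
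$$Q^t\le\sum_i\Gamma^i-\sum_{i=k+1}^{t-1}\big(H^i/2+M^i\big)\le c_0+\tfrac14\le\tfrac12 .$$
Hence $A^t\ge\frac14$ and $a^t\ge\frac15$. Finally, $\kappa/4\ge c_1\omega$. ∎

### A.4 Proof of Theorem 1

By (5) and Proposition 2, it suffices to find $m$ and $\gamma=\Omega(R)$ such that
$$1\le m\le\frac d{6\omega},\qquad 3\gamma\sqrt m\le L,\qquad \sum_t\Gamma^t\le c_0 .\tag{14}$$

**(i)** Take
$$m=\Big\lceil\tfrac1{12}\min\Big\{\frac L{\bar\sigma\omega},\frac d{\omega^2}\Big\}\Big\rceil .$$
Since $d\ge144$ and $1\le\omega\le\sqrt d$, we have $m\le d/(6\omega)$ and $m\omega^2\le2d$. Both cases of (7) then give $\Gamma^t\le576^2\gamma^2/\big((\sigma^t)^2\omega^2m\big)$. By the budget constraint,
$$\sum_t\Gamma^t\le\frac{576^2\gamma^2}{\bar\sigma^2\omega^2m}.$$

The choice of $m$ ensures that $\bar\sigma\omega\sqrt m\ge R/\sqrt{12}$. It also gives $m\le2\max\{1,L/(\bar\sigma\omega)\}$, so $L/\sqrt m\ge R/\sqrt2$. Thus (14) holds when $\gamma$ is a sufficiently small absolute multiple of $R$.

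**(ii)** Let $R_1=\min\{L,\sigma\omega,\sigma\sqrt{d/T}\}$, so that $R\le R_1+L/\sqrt T$.

First take $m=1$, and let $\gamma$ be a small absolute multiple of $R_1$. The first case of (7) applies, so $\sum_t\Gamma^t=144^2T\gamma^2/(\sigma^2d)\le c_0$. Hence (14) holds with $\gamma=\Omega(R_1)$.

If $T>c_0d/(12\omega^2)$, then $\omega=\Omega(\sqrt{d/T})$. Together with $\sigma\sqrt d\ge L$, this gives $R_1=\Omega(L/\sqrt T)$, and the first instance suffices.

Otherwise, consider also $m=\lceil T/c_0\rceil\le d/(6\omega^2)$ and $\gamma=L/(3\sqrt m)=\Omega(L/\sqrt T)$. In the first case of (7), $\Gamma^t\le\omega^2/(16d)\le1/m$. In the second case, $\Gamma^t=1/m$. So $\sum_t\Gamma^t\le T/m\le c_0$, and (14) holds. Of the two instances, choose the one with the larger $\gamma$. ∎

### A.5 Proof of Theorem 2

Let $z^*$ minimize $f$, and write $g_p^t=f_p'(z_p^t)$. Define
$$r_p^t=z_p^t-\bar z^t,\qquad \mu_p^t=\lambda_p^t-\tfrac1P\textstyle\sum_k\lambda_k^t,$$
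and let $r^t$ and $\mu^t$ be the stacked vectors. Then $r^1=\mu^1=0$ and $\mu^{t+1}=\mu^t-\rho r^{t+1}$. By (2),
$$\sum_p\langle\lambda_p^{t+1},z_p^{t+1}-z^*\rangle=\frac1\rho\langle\mu^t-\mu^{t+1},\mu^{t+1}\rangle+P\rho\langle\bar z^t-\bar z^{t+1},\bar z^{t+1}-z^*\rangle .$$
Set
$$V^t=\frac1{2\eta}\sum_p\|z_p^t-z^*\|^2+\frac{P\rho}2\|\bar z^t-z^*\|^2+\frac1{2\rho}\|\mu^t\|^2 .$$
Sum (1) over $p$ with $z=z^*$, and use $2\langle a-b,b\rangle=\|a\|^2-\|b\|^2-\|a-b\|^2$. With $D_p=z_p^t-z_p^{t+1}$, this gives
$$\sum_p\langle g_p^t+\xi_p^t,z_p^t-z^*\rangle\le V^t-V^{t+1}+\sum_p\Big(\langle g_p^t+\xi_p^t,D_p\rangle-\frac{\|D_p\|^2}{2\eta}\Big).$$

Split the last quadratic term equally between the subgradient and the noise. The $p$th summand on the right is then at most
$$\eta L^2+\min\Big\{\eta\|\xi_p^t\|^2,\ \max_{z\in\mathcal W}\langle\xi_p^t,z_p^t-z\rangle\Big\}.$$
Its expectation is at most $N=\eta L^2+\min\{\eta\sigma^2d,\ \sigma\,\mathrm{wid}(\mathcal W)\}$. By convexity and $\mathbb E_t\xi_p^t=0$,
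$$\mathbb E\sum_{t\le T}\sum_p\big(f_p(z_p^t)-f_p(z^*)\big)\le\frac P{2\eta}+\frac{P\rho}2-\frac{\mathbb E\|\mu^{T+1}\|^2}{2\rho}+TPN.\tag{15}$$

Jensen's inequality and the Lipschitz bound give
$$T\,\mathrm{err}(\hat z)\le\sum_{t\le T}\sum_p\big(f_p(z_p^t)-f_p(z^*)\big)+L\sqrt P\,\Big\|\sum_{t\le T}r^t\Big\| .$$
Here $\sum_{t\le T}r^t=-\mu^{T+1}/\rho-r^{T+1}$ and $\|r^{T+1}\|\le\sqrt P$. The last term is therefore at most $(\|\mu^{T+1}\|^2+PL^2)/(2\rho)+PL$. Combining this with (15) and $\rho=L$ yields
$$\mathbb E\,\mathrm{err}(\hat z)\le P\Big(\frac1{2\eta T}+\frac{2L}T+N\Big).$$
The better of the choices $\eta=1/(L\sqrt T)$ and $\eta=1/\sqrt{T(L^2+\sigma^2d)}$ proves the first claim.

For the second claim we may assume that $\mathcal W\ne\{0\}$. Set $\sigma=\bar\sigma\sqrt T$ and take the best of three options.

- The output $\bar z^1=0$ has error at most $PL$.
- A sufficiently large $T$ gives error at most $8P\bar\sigma\sqrt d$.
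- If $\bar\sigma\,\mathrm{wid}(\mathcal W)\le L$, then $T=\lceil L/(\bar\sigma\,\mathrm{wid}(\mathcal W))\rceil$ gives error at most $4(1+\sqrt2)P\sqrt{L\bar\sigma\,\mathrm{wid}(\mathcal W)}$. Otherwise the first option already meets this bound. ∎

### A.6 Proof of Theorem 3

Let
$$\psi(q)=\max_{z\in\mathcal W}\Big\{\langle q,z\rangle-\frac{\|z\|^2}{2\eta}\Big\}.$$
This function is convex, and its gradient $\nabla\psi(q)=\Pi_{\mathcal W}(\eta q)$ is $\eta$-Lipschitz. Hence $\Phi(q)=\mathbb E\psi(q+S_{T-1})$ also has an $\eta$-Lipschitz gradient, and $w^t=\nabla\Phi(q^t)\in\mathcal W$. Put $U=\mathbb E\max_{z\in\mathcal W}\langle S_T,z\rangle$.

Write $S_T=S_{T-1}+\Xi$. Convexity and the exchangeability of the $T$ summands give, for every $q$,
$$\mathbb E\Phi(q+\Xi)-\Phi(q)\le\mathbb E\langle\nabla\psi(q+S_T),\Xi\rangle=\frac1T\,\mathbb E\langle\nabla\psi(q+S_T),S_T\rangle\le\frac UT .$$

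Let $g^t=\sum_pf_p'(w^t)$. By the symmetry of the noise and the smoothness of $\Phi$,
$$\mathbb E_t\Phi(q^{t+1})\le\Phi(q^t-g^t)+\frac UT\le\Phi(q^t)-\langle g^t,\nabla\Phi(q^t)\rangle+\frac{\eta P^2L^2}2+\frac UT .$$
Jensen's inequality gives $\Phi(0)\le U$. For a minimizer $z^*$ of $f$, we also have $\Phi(q)\ge\langle q,z^*\rangle-1/(2\eta)$. Summing over $t$ and using $\mathbb Eq^{T+1}=-\sum_t\mathbb Eg^t$, we obtain
$$\mathbb E\sum_t\langle g^t,\nabla\Phi(q^t)-z^*\rangle\le2U+\frac1{2\eta}+\frac{T\eta P^2L^2}2=2U+PL\sqrt T.\tag{16}$$
By convexity, the left side is at least $T\,\mathbb E\,\mathrm{err}(\hat w)$.

It remains to bound $U$. For Gaussian noise, $U=\sigma\sqrt T\,\mathrm{wid}(\mathcal W)$. For Laplace noise, the entries $\zeta$ of $S_T/(\sigma\sqrt T)$ are independent unit combinations. Let $\zeta'$ be a centered Laplace variable of scale $2$, so that its standard deviation is $2\sqrt2$. For $r\ge0$, (10) gives
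$$\mathbb E(\zeta-r)_+\le\mathbb Ee^{\zeta-r-1}\le e^{-r}\le e^{-r/2}=\mathbb E(\zeta'-r)_+ .$$
By symmetry, $\mathbb E(\zeta-r)_+\le\mathbb E(\zeta'-r)_+$ also holds for $r<0$. For variables with equal means, this implies $\mathbb E\varphi(\zeta)\le\mathbb E\varphi(\zeta')$ for every convex $\varphi$ [23, Section 3.A]. Replacing the entries one at a time gives $U\le2\sqrt2\,\sigma\sqrt T\,\mathrm{wid}(\mathcal W)$. Since $4\sqrt2\le6$, the stated bound follows.

Finally, suppose that $w^t$ is an average of $T$ independent samples. Inequality (16) still holds, because $g^t$ is determined before $\Xi^t$ is drawn. Each sample lies in the unit ball, so $\mathbb E\|w^t-\nabla\Phi(q^t)\|\le1/\sqrt T$. As $\|g^t\|\le PL$, the error bound increases by at most $PL/\sqrt T$. ∎
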